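# The MAD-Based Projection Estimator of Scatter Is Fully Efficient for Normal Data When $d\to\infty$ and $d/n\to0$

Claude

*Autonomous unpublished manuscript*

**Abstract**

The median absolute deviation (MAD) has efficiency only 37% at the normal distribution. The projection estimator of scatter of Maronna, Stahel and Yohai (1992) fits a quadratic form, in supremum norm, to the squared MADs of all univariate projections of the data. We show that this fit recovers all of the lost efficiency in high dimension. For normal samples of size $n$ in $\mathbb R^d$, with $d\to\infty$ and $d/n\to0$, the estimator agrees with the sample covariance matrix to first order in standardized Frobenius norm, outside an event of probability exponentially small in $d$. The result holds for Tyler's modified MAD with any index $k$ such that $k/n$ has a limit below 1, and for the scatter matrix of maximal halfspace depth. It persists when $o(\sqrt{nd})$ observations are replaced arbitrarily. For every fixed normal scale mixture we obtain a linear representation and the exact limiting efficiency. The main step, which uses a disorder chaos theorem of Chen and Sen (2017), shows that the best quadratic approximation to the nonquadratic part of the projected MAD process is negligible.

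*AMS 2020 Subject Classification:* Primary 62H12; Secondary 62G35, 62G20, 60G15

*Key words and phrases:* Median absolute deviation; Projection estimator; Scatter depth; Exponential probability inequality; Asymptotic efficiency; High dimension.

## 1 Introduction

A robust scatter matrix can be built from the MAD by computing it in every direction and finding the ellipsoid that fits the results best. This estimator inherits the robustness of the MAD, and one might expect it to inherit the poor efficiency too. We prove that for normal data of large dimension, with a sample size large relative to that dimension, it is as accurate in Frobenius norm as the sample covariance matrix.

We begin with the definitions. For numbers $y_1,\dots,y_n$, let $W_{1:n}\le\dots\le W_{n:n}$ be their ordered absolute deviations from the sample median. For $1\le k\le n-1$, the modified MAD of Tyler (1994) and Gather and Hilker (1997) is

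$$\mathrm{MAD}^{(k)}_n=\tfrac12\big(W_{\lfloor (n+k)/2\rfloor:n}+W_{\lfloor (n+k+1)/2\rfloor:n}\big).$$

The choice $k=1$ gives the usual MAD. The choices $k=d-1$ and $k=d$ improve the breakdown points of projection-based statistics in $\mathbb R^d$.

Our model is

$$X_i=\theta+R_i\Sigma^{1/2}Z_i,\qquad 1\le i\le n, \tag{1}$$

where $\Sigma$ is positive definite, the $Z_i$ are $N(0,I_d)$, the $R_i$ are copies of a random variable $R>0$, and all are independent. No moments of $R$ are assumed. The normal model is $R=1$, and all multivariate $t$ distributions are included.

Let $N$ be standard normal, with density $\varphi$, and independent of $R$. Put $G(y)=P(R|N|\le y)$. On $(0,\infty)$ this function is concave and has a continuous positive derivative. Define

$$\zeta_n=G^{-1}\Big(\frac{n+k}{2n}\Big),\qquad s_n(u)=\zeta_n^{-1}\,\mathrm{MAD}^{(k)}_n(u'X_1,\dots,u'X_n).$$

The *projection estimator* minimizes, over positive definite $V$, the criterion

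$$\Lambda_n(V)=\sup_{u\ne0}\Big|\log\frac{s_n(u)^2}{u'Vu}\Big|. \tag{2}$$

This is a logarithmic form of the criterion of Maronna, Stahel and Yohai (1992). Changing the consistency factor $\zeta_n$ only rescales the estimator. Its bias is controlled without reference to dimension: if every $s_n(u)^2$ is within a factor $K$ of $u'\Sigma u$, then the fitted form is within a factor $K^2$.

A close relative is the *deepest scatter matrix* (Zhang, 2002, Chen, Gao and Ren, 2018, Paindaveine and Van Bever, 2018). For a center $t$, it maximizes

$$D_n(V,t)=\inf_{u\neq0}\min\Big\{P_n\big(|u'(X-t)|\le\zeta\sqrt{u'Vu}\big),\ P_n\big(|u'(X-t)|\ge\zeta\sqrt{u'Vu}\big)\Big\}, \tag{3}$$

where $P_n$ is the empirical measure and $\zeta=G^{-1}(1/2)$.

Serfling and Mazumder (2009) proved an exponential inequality and asymptotic normality for the univariate $\mathrm{MAD}_n^{(k)}$ with $k$ fixed. They left open the case $k\to\infty$, which arises when $k=d$ grows, and the behavior of the modified MAD over all projections. In growing dimension, Chen, Gao and Ren (2018) showed that the deepest scatter matrix attains the minimax rate under contamination. Minasyan and Zhivotovskiy (2023) obtained dimension-free rates for a fit to smoothed MADs. These bounds contain unspecified constants, so they do not determine efficiency.

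High efficiency is known for other procedures. The efficiency of the usual S-estimators tends to 1 as $d$ grows, but their resistance to outliers deteriorates (Rocke, 1996). For location in fixed dimension, Minsker and Yao (2026) obtain equivalence with the sample mean by combining halfspace depth with U-statistics of growing order. To our knowledge, the limiting efficiency of the estimators defined by (2) and (3) has not been determined.

To describe our approach, suppose that $k/n\to\kappa\in[0,1)$, and put

$$\zeta=G^{-1}\Big(\frac{1+\kappa}2\Big),\qquad m=E\Big[\frac\zeta R\,\varphi\Big(\frac\zeta R\Big)\Big]=\frac{\zeta G'(\zeta)}2,\qquad w(r)=\frac1m\,\frac\zeta r\,\varphi\Big(\frac\zeta r\Big).$$

The weight $w$ is bounded and $Ew(R)=1$. Up to an additive constant, the influence function of $\log s_n^2$ is $\psi(r,y)=m^{-1}\mathbf 1(r|y|>\zeta)$. Its Hermite expansion in $y$ gives

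$$\psi(r,y)=a(r)+w(r)(y^2-1)+h(r,y),\qquad a(r)=E\psi(r,N), \tag{4}$$

where $h(r,\cdot)$ is even and is orthogonal to $1$ and $y^2$ under the standard normal law. The last two terms generate a matrix and a *residual process* on the unit sphere $\mathbb S$:

$$L_n=\frac1n\sum_{i=1}^n w(R_i)(Z_iZ_i'-I),\qquad H_n(u)=\frac1{\sqrt{nd}}\sum_{i=1}^n h(R_i,u'Z_i). \tag{5}$$

For the usual MAD at the normal model, $L_n$ is the standardized error of the sample covariance matrix about $\theta$, while $h$ carries the other 63% of the variance. The two terms contribute at the same order to the supremum in (2). We show, however, that the residual has a negligible effect on the minimizer.

The obstacle is the number of parameters. Standard concentration inequalities for a supremum over $\mathbb S$ give failure probabilities $e^{-cd}$, whereas a net of candidate matrices has $e^{Cd^2}$ elements. We overcome this by constructing nearly isotropic probability measures on the near-maximizers.

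Section 2 gives the main theorem and its consequences, and reduces the theorem to a statement about $H_n$. Section 3 proves that statement.

Throughout we make the following assumption.

**(A)** Model (1) holds with the law of $R$ fixed. As $n\to\infty$, we have $d\to\infty$, $b:=\sqrt{d/n}\to0$, and $k/n\to\kappa\in[0,1)$. The parameters $\theta$ and $\Sigma$ may depend on $n$ arbitrarily.

An event holds *with overwhelming probability* (w.o.p.) if, for some $c>0$, it has probability at least $1-e^{-cd}$ for all large $n$. We write $Y_n=o_*(a_n)$ if $|Y_n|\le\varepsilon a_n$ w.o.p. for each $\varepsilon>0$. Constants $C,c$ do not depend on $n$ or $d$.

For a symmetric matrix $Q$, the operator, Frobenius and trace norms are $\|Q\|$, $\|Q\|_F$ and $\|Q\|_*$. We put $Q^\circ=Q-(\operatorname{tr}Q/d)I$ and $Q(u)=u'Qu$. The supremum norm on $\mathbb S$ is $\|\cdot\|_\infty$, and $\omega(\delta)=\sqrt{\delta\log(e/\delta)}$ for $0<\delta\le1$.

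## 2 Exponential Probability Inequality for the Scatter Estimators, and Asymptotic Efficiency

Fix a nonnegative sequence $\delta_n\to0$ and a constant $B$. Call a positive definite matrix $V$ a *solution* if, after some replacement of at most $\delta_n\sqrt{nd}$ observations by arbitrary points, one of the following holds:

(a) $\Lambda_n(V)\le\inf\Lambda_n+\delta_nb$;

(b) $\kappa=0$, and $D_n(V,t)\ge\sup D_n(\cdot,t)-\delta_nb$ for some $t$ with $|\Sigma^{-1/2}(t-\theta)|\le Bb$.

The replacements and the center $t$ may depend on the data.

**Theorem 1** *Assume (A). For every $\varepsilon>0$ there is $c>0$ such that, for all large $n$,*

$$P\Big(\big\|\Sigma^{-1/2}V\Sigma^{-1/2}-I-L_n\big\|_F>\frac{\varepsilon d}{\sqrt n}\ \text{ for some solution }V\Big)\le e^{-cd}. \tag{6}$$

The proof starts from a linearization of the modified MAD over all projections. Let $\widetilde P_n$ be the empirical measure after replacement. From now on $P_n$ refers to the original sample.

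**Lemma 2** *Assume (A), with $\theta=0$ and $\Sigma=I$. Then $\|L_n\|\le Cb$ and $\|H_n\|_\infty\le C$ w.o.p. For any constant $K$ and numbers $z_n\to\zeta$,*

$$\widetilde P_n(|u'X-t|>y)=1-G(z_n)+m\Big\{L_n(u)+bH_n(u)-\frac{2(y-z_n)}\zeta\Big\}+o_*(b), \tag{7}$$

*uniformly over $u\in\mathbb S$, real $t,y$ with $|t|\le Kb$ and $|y-z_n|\le Kb$, and all permitted replacements. Uniformly over $u$ and the replacements,*

$$\log s_n(u)^2=L_n(u)+bH_n(u)+o_*(b). \tag{8}$$

**Corollary 3** (Efficiency) *Under (A), any solution $\widehat V$ satisfies*

$$\frac n{d^2}\big\|\Sigma^{-1/2}\widehat V\Sigma^{-1/2}-I\big\|_F^2\xrightarrow{p}Ew(R)^2. \tag{9}$$

*At the normal model the limit is 1, and the covariance matrix $S_n$ of the original sample satisfies*

$$\frac{\|\Sigma^{-1/2}(\widehat V-S_n)\Sigma^{-1/2}\|_F}{\|\Sigma^{-1/2}(S_n-\Sigma)\Sigma^{-1/2}\|_F}\xrightarrow{p}0.$$

Thus the efficiency, defined as the limit in probability of the ratio of squared losses, is $1/Ew(R)^2$. The benchmark is the maximum likelihood estimator that knows $\theta$ and all the $R_i$. For normal data the efficiency is 1 for every $\kappa$. For Cauchy data and $\kappa=0$, we have $\zeta=1$ and $1/R$ is distributed as $|N|$, so the efficiency is

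$$\frac{(E|N|\varphi(N))^2}{EN^2\varphi(N)^2}=\frac{3\sqrt3}{2\pi}\approx0.83.$$

**Corollary 4** (Asymptotic normality) *Assume (A). Let $\widehat V$ be an affine equivariant solution computed from the original sample, such as the centroid of the convex set of minimizers of (2). For nonrandom symmetric matrices $A_n$ with $\operatorname{tr}A_n=0$ and $\|A_n\|_F=1$,*

$$\sqrt n\,\operatorname{tr}\big(A_n\Sigma^{-1/2}\widehat V\Sigma^{-1/2}\big)\xrightarrow{d}N\big(0,\,2Ew(R)^2\big).$$

We do not obtain a rate of convergence in (9). In operator norm the proof gives a standardized error $O(b)$, but not equivalence with $L_n$.

**Proof of Corollary 3.** Put $T_i=w(R_i)(Z_iZ_i'-I)$. Then $E\|T_i\|_F^2=d(d+1)Ew(R)^2$ and $E\|T_i\|_F^4\le Cd^4$. The variables $\operatorname{tr}(T_iT_j)$, $i<j$, are centered and uncorrelated, with variances at most $Cd^2$. Chebyshev's inequality gives $n\|L_n\|_F^2/d^2\to Ew(R)^2$ in probability, and (6) yields (9). If $R=1$, then $w=1$ and $\Sigma^{-1/2}S_n\Sigma^{-1/2}=I+L_n-\bar Z\bar Z'$, where $S_n$ has divisor $n$. The last term has norm $O_p(d/n)$. □

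**Proof of Corollary 4.** Take $\theta=0$ and $\Sigma=I$, and put $\Delta=\widehat V-I-L_n$. For an independent Haar orthogonal matrix $O$, the matrices $\Delta$ and $O\Delta O'$ have the same law. The orthogonal group acts irreducibly on the traceless symmetric matrices, so

$$E\big[n(\operatorname{tr}A_nO\Delta O')^2\mid\Delta\big]=\frac{n\|\Delta^\circ\|_F^2}{d(d+1)/2-1}\xrightarrow{p}0$$

by (6). Hence $\sqrt n\operatorname{tr}A_n\Delta\to0$ in probability. The remaining term is $n^{-1/2}\sum w(R_i)Z_i'A_nZ_i$. Its summands are centered, with variance $2Ew(R)^2$ and bounded fourth moments, so Lyapunov's theorem applies. □

**Proof of Lemma 2.** We use two standard bounds. First, let $\mathcal C$ be a class of sets of VC dimension $O(d)$, each of probability at most a fixed $\delta\in(0,1]$. The expectation of $\sup_{\mathcal C}|P_n-P|$ is at most $C\omega(\delta)b+Cb^2\log(e/\delta)$ (Giné and Koltchinskii, 2006). McDiarmid's inequality then gives

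$$\sup_{\mathcal C}|P_n-P|\le C\omega(\delta)b\quad\text{w.o.p.} \tag{10}$$

This applies to Boolean combinations of boundedly many halfspaces. Second, for a fixed function $v$ with $|v|\le1$, Bernstein's inequality on a $1/4$-net of $\mathbb S$ gives

$$\Big\|\frac1n\sum_i v(R_i)(Z_iZ_i'-I)\Big\|\le Cb\quad\text{w.o.p.} \tag{11}$$

Hoeffding's inequality gives $(P_n-P)a(R)=o_*(b)$. Therefore, by (4),

$$(P_n-P)(|u'X|>\zeta)=m\{L_n(u)+bH_n(u)\}+o_*(b).$$

The bounds on $L_n$ and $H_n$ follow from (11) and from (10) with $\delta=1$.

In the range of (7),

$$P(|u'X-t|>y)=1-\tfrac12\{G(y+t)+G(y-t)\}=1-G(z_n)-G'(\zeta)(y-z_n)+o(b).$$

The sets $\{|u'X-t|>y\}$ and $\{|u'X|>\zeta\}$ differ by sets whose probabilities tend to zero uniformly. By (10) with arbitrarily small $\delta$, their values under $P_n-P$ differ by $o_*(b)$. Replacement changes an empirical probability by at most $\delta_nb$. This proves (7).

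By (10) and the bound $G(x)\ge xG(1)$ on $[0,1]$, all projected medians are at most $Cb$ in absolute value w.o.p. Apply (7) with $t$ the projected median, $z_n=\zeta_n$, and

$$y_\pm=\zeta_n+\tfrac\zeta2\{L_n(u)+bH_n(u)\pm\varepsilon b\}.$$

The fraction of absolute deviations not exceeding $y_\pm$ is $G(\zeta_n)\pm m\varepsilon b+o_*(b)$. Both ranks in the definition of $\mathrm{MAD}_n^{(k)}$ equal $nG(\zeta_n)+O(1)$. Thus both order statistics lie in $[y_-,y_+]$ w.o.p., simultaneously for all $u$. Taking logarithms gives (8). □

**Proof of Theorem 1.** By equivariance take $\theta=0$ and $\Sigma=I$. We first show that w.o.p. all solutions satisfy $\|V-I\|\le Cb$.

In case (a), (8) gives $\Lambda_n(I)\le Cb$. Hence $|\log V(u)|\le\Lambda_n(V)+\Lambda_n(I)\le Cb$ on $\mathbb S$. In case (b), (7) gives $D_n(I,t)\ge1/2-Cb$, so $D_n(V,t)\ge1/2-Cb$. By (10), every $y=\zeta\sqrt{V(u)}$ then satisfies $G(y+Bb)\ge1/2-Cb$ and $G(y-Bb)\le1/2+Cb$. Hence $|y-\zeta|\le Cb$.

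We may therefore write $V=I+L_n+bQ$ with $\|Q\|\le K$, for a constant $K$. Uniformly over such $Q$, Lemma 2 gives, in the respective cases,

$$\Lambda_n(V)=b\|H_n-Q\|_\infty+o_*(b),\qquad \tfrac12-D_n(V,t)=mb\|H_n-Q\|_\infty+o_*(b).$$

For the second relation, note that (7) also holds with $\ge y$ in place of $>y$, by uniformity in $y$. Comparing a solution with the competitor $Q=0$ yields

$$\|H_n-Q\|_\infty\le\|H_n\|_\infty+o_*(1).$$

By Theorem 5 below, this forces $|\operatorname{tr}Q|=o_*(d)$ and $\|Q^\circ\|_*=o_*(d)$, uniformly over solutions. Therefore $\|Q\|_F^2\le K\|Q\|_*=o_*(d)$. Since $b\sqrt d=d/\sqrt n$, we obtain (6). □

## 3 Best Quadratic Approximation of the Residual Process

Let $\Gamma$ be the centered Gaussian process on $\mathbb S$ with the same covariance as $H_n$. By the Hermite expansion, this covariance is $\xi(u'v)/d$, where

$$\xi(\rho)=\sum_{p=4,6,\dots}\gamma_p^2\rho^p.$$

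The function $\xi$ does not depend on $d$. It is not zero, because $\psi(r,\cdot)$ is not a polynomial. Put $e_d=E\sup_{\mathbb S}\Gamma$.

**Theorem 5** *Assume (A). Then $\liminf e_d>0$ and $\|H_n\|_\infty=e_d+o_*(1)$. There is $c_*>0$ such that, for every $K$, uniformly over symmetric $Q$ with $\|Q\|\le K$,*

$$\|H_n-Q\|_\infty\ge e_d+\frac{|\operatorname{tr}Q|}d+c_*\min\Big\{1,\frac{\|Q^\circ\|_*}d\Big\}^2-o_*(1). \tag{12}$$

We use one result from the theory of spin glasses. It is the disorder chaos theorem of Chen and Sen (2017) for the ground state of an even spherical model without external field, written in our normalization.

**Lemma 6** (Chen and Sen) *Let $Y,Y^1,Y^2$ be independent centered Gaussian processes on $\mathbb S$, each with covariance $d^{-1}\sum_{p=2,4,\dots}\alpha_p^2(u'v)^p$. Suppose that the $\alpha_p$ are fixed, not all zero, and satisfy $\sum2^p\alpha_p^2<\infty$. Then, for every $\eta>0$ and $\delta\in(0,1)$,*

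$$\limsup_{d\to\infty}\Big[E\sup_{|u'v|>\delta}\big\{(Y+\eta Y^1)(u)+(Y+\eta Y^2)(v)\big\}-2E\sup_{\mathbb S}(Y+\eta Y^1)\Big]<0.$$

Passing from chaos to many nearly orthogonal near-maximizers is an idea of Chatterjee (2014), developed by Ding, Eldan and Zhai (2015). Averaging over such points to improve concentration is due to Subag (2024). Huang and Sellke (2023) use it to obtain lower tails of speed $d^2$ for Gaussian ground states. We need a speed exceeding every multiple of $d^2$, for an empirical process and with an arbitrary quadratic form added. Lemmas 10 and 11 supply this. Lemmas 7–9 are preparatory.

For unit vectors $u,v$ and every $x$,

$$P(u'Z\le x<v'Z)\le C|u-v|.$$

When $u'v\ge0$, this follows from the independence of $(u+v)'Z$ and $(u-v)'Z$. Otherwise it is trivial. Thus the increments of $\Gamma$ have variance at most $C|u-v|/d$. Dudley's entropy bound shows that any centered Gaussian process $Y$ with this increment bound satisfies

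$$\sup_u\operatorname{Var}Y(u)\le\delta/d\quad\Longrightarrow\quad E\|Y\|_\infty\le C\omega(\delta). \tag{13}$$

Let $W=(g+g')/(2\sqrt d)$, where $g$ is a $d\times d$ matrix of independent standard normal variables, independent of everything else. The process $W(u)$ has covariance $(u'v)^2/d$.

**Lemma 7** *There are $c_0,c_1>0$ such that, for large $d$, we have $e_d\ge c_0$ and*

$$E\sup_{\mathbb S}(\Gamma+sW)\ge e_d+c_1s^2,\qquad 0\le s\le1.$$

**Proof.** The sphere contains $e^{cd}$ points whose pairwise inner products are at most $1/2$ in absolute value. Sudakov's minoration gives $e_d\ge c_0$.

Split $\Gamma=\Gamma_-+\Gamma_+$ into independent parts corresponding to $p\le p_0$ and $p>p_0$. By (13), we can fix $p_0$, independently of $d$, so that $E\|\Gamma_+\|_\infty\le c_0/2$. Let $\Gamma_-^1$ be an independent copy of $\Gamma_-$. For $t\ge0$,

$$\Gamma+\sqrt{t^2+2t}\;\Gamma_-^1\ \overset d=\ (1+t)\Gamma-t\Gamma_+,$$

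so the expected supremum of the left side is at least $e_d+tc_0/2$.

For even $p$ we have $1-\rho^p\le(p/2)(1-\rho^2)$. Hence the increment variances of $\Gamma_-^1$ are at most those of $K_0W$, for a constant $K_0\ge1$. Conditionally on $\Gamma$, the Sudakov–Fernique inequality for processes with a common mean allows us to replace $\Gamma_-^1$ by $K_0W$. Choose $t$ with $K_0^2(t^2+2t)=s^2$. Then $t\ge s^2/(3K_0^2)$, and the result follows. □

We next smooth $h$. Let $U$ have density proportional to $(\sin x/x)^4$. For $0<\tau\le1$, put

$$\psi_\tau(r,y)=E\psi(r,y+\tau U),\qquad q_\tau(y)=2\tau^{-2}\big(1-e^{\tau^2/2}\cos\tau y\big),$$

$$a_\tau(r)=E\psi_\tau(r,N),\qquad w_\tau(r)=\tfrac12E\big[\psi_\tau(r,N)(N^2-1)\big],\qquad h_\tau=\psi_\tau-a_\tau-w_\tau q_\tau.$$

Since $Eq_\tau(N)=0$ and $E[q_\tau(N)(N^2-1)]=2$, the function $h_\tau(r,\cdot)$ is again even and orthogonal to $1$ and $y^2$.

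The density of $U$ has Fourier transform supported in $[-4,4]$. By Bernstein's inequality for such functions, its $p$th derivative has $L^1$ norm at most $4^p$. Consequently

$$\sup_{r,y}|\partial_y^ph_\tau(r,y)|\le C_\tau(4/\tau)^p,\qquad p\ge0. \tag{14}$$

Define $H_{n,\tau}$ by (5) with $h_\tau$ in place of $h$. Let $(\Gamma,\Gamma_\tau)$ be jointly Gaussian and centered, with the covariance of $(H_n,H_{n,\tau})$. The $p$th normalized Hermite coefficient of $h_\tau(r,\cdot)$ is $E\partial_y^ph_\tau(r,N)/\sqrt{p!}$. Thus, by (14), $\Gamma_\tau$ satisfies the summability condition of Lemma 6.

Each process $J$ among $H_{n,\tau}$, $\Gamma_\tau$ and $W$ has sub-Gaussian increments of norm at most $C_\tau|u-v|/\sqrt d$. Dudley's bound gives

$$E\|J\|_\infty^2\le C_\tau,\qquad E\sup_{|u-v|\le\delta}|J(u)-J(v)|\le C_\tau\,\omega(\delta). \tag{15}$$

**Lemma 8** *There is $C$, independent of $\tau$, such that for each fixed $\tau$ we have $E\|\Gamma-\Gamma_\tau\|_\infty\le C\omega(\sqrt\tau)$, and $\|H_n-H_{n,\tau}\|_\infty\le C\omega(\sqrt\tau)$ w.o.p.*

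**Proof.** With $\varrho(y)=y^2-1-q_\tau(y)$, write

$$h-h_\tau=(\psi-\psi_\tau)-(a-a_\tau)-(w-w_\tau)(y^2-1)-w_\tau\varrho.$$

We bound $P_n-P$ on each term, evaluated at $(R,u'Z)$, uniformly in $u$.

The set $\{|u'z+t|>\zeta/r\}$ is a union of two halfspaces in the variables $(z,1/r)$. For $|t|\le\sqrt\tau$, it differs from the set with $t=0$ by probability at most $C\sqrt\tau$. Also $P(|\tau U|>\sqrt\tau)\le C\sqrt\tau$. Applying (10) to these two ranges of $t$ bounds the first term by $C\omega(\sqrt\tau)b$ w.o.p.

Since $\int|\psi(r,y+t)-\psi(r,y)|\,dy\le2|t|/m$, we have $|a-a_\tau|+|w-w_\tau|\le C\tau$. Hoeffding's inequality and (11) bound the next two terms by $C\tau b$ w.o.p.

For the last term, $|\varrho(0)|\le C\tau^2$ and $|\varrho'(y)|\le C\min\{|y|,\tau^2(|y|+|y|^3)\}$. Hence the centered variables

$$w_\tau(R)\varrho(u'Z)\qquad\text{and}\qquad w_\tau(R)\,\frac{\varrho(u'Z)-\varrho(v'Z)}{|u-v|}$$

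have $L^2$ norm at most $C\tau^2$ and subexponential norm at most $C$. By Cauchy–Schwarz, their $p$th absolute moments are at most $\tau^2C^pp!$ for $p\ge2$. Bernstein's inequality bounds each sample mean by $C(\tau\sqrt{x/n}+x/n)$, except with probability $2e^{-x}$. Chain along $2^{-j}$-nets of $\mathbb S$, taking $x=C(j+1)d$ at level $j$. This bounds the last term by $C(\tau b+b^2)$ w.o.p. and proves the assertion about $H_n$.

The same decomposition shows that $\Gamma-\Gamma_\tau$ has variance at most $C\tau/d$ and increment variances at most $C|u-v|/d$, uniformly in $\tau$. Now apply (13). □

The next lemma is an instance of the Lindeberg method (see Chatterjee, 2006).

**Lemma 9** *Fix $\tau$. Uniformly over nonempty $\mathcal A\subset\mathbb S\times\mathbb S$ and bounded nonrandom functions $f$,*

$$E\sup_{\mathcal A}\{H_{n,\tau}(u)+H_{n,\tau}(v)+f(u,v)\}-E\sup_{\mathcal A}\{\Gamma_\tau(u)+\Gamma_\tau(v)+f(u,v)\}\to0.$$

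**Proof.** Constants may depend on $\tau$. Move the arguments of the two processes to the nearest points of a $\delta$-net. By (15), this costs $C\omega(\delta)$. Each supremum becomes a maximum over at most $(3/\delta)^{2d}$ pairs, with the same nonrandom offsets. Replace the maximum by $\beta^{-1}\log\sum\exp(\beta\,\cdot)$, where $\beta=\lambda d$. This costs at most $2\lambda^{-1}\log(3/\delta)$.

Write $\Gamma_\tau$ as a sum of $n$ independent copies of $n^{-1/2}\Gamma_\tau$, and exchange empirical and Gaussian summands one at a time. Given the other summands, adding the $i$th changes the smoothed maximum by $\beta^{-1}\log\langle e^T\rangle$. Here $\langle\cdot\rangle$ is a weighted average over pairs that does not depend on the $i$th summand, and $T$ is $\beta$ times that summand's contribution. In both versions $T$ is centered, has the same covariance, and has coordinates of sub-Gaussian norm at most $C\lambda b$.

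Expand $t\mapsto\log\langle e^{tT}\rangle$ about zero. The first two terms have the same expectation in both versions. By Jensen's inequality, the third derivative on $[0,1]$ is bounded in absolute value by

$$8\,\big\langle|T|^3e^{|T|}\big\rangle\,e^{\langle|T|\rangle}.$$

For large $n$, Cauchy–Schwarz bounds its expectation by $C(\lambda b)^3$. The total exchange error is therefore at most $Cn(\lambda b)^3/\beta=C\lambda^2b$. Let $n\to\infty$, then $\lambda\to\infty$, then $\delta\to0$. □

Let $\sigma$ be the uniform distribution on $\mathbb S$, and let $\mathrm{KL}$ denote relative entropy. For $L\ge2$, let $\mathcal M_L$ be the set of probability measures $\mu$ on $\mathbb S$ such that

$$\int(x'u)^4\,d\mu(u)\le L^4/d^2\qquad\text{for all }x\in\mathbb S. \tag{16}$$

This set is convex, weakly compact and orthogonally invariant, and it contains $\sigma$.

The next lemma moves a measure whose points are nearly orthogonal into $\mathcal M_L$. It conditions on a noisy Gaussian observation, a device used for decomposing measures by Eldan (2020) and El Alaoui and Montanari (2022).

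**Lemma 10** *Let $c>0$ and $0<\delta<1$. There is $L=L(c,\delta)$ with the following property for large $d$. If a probability measure $\nu$ on $\mathbb S$ satisfies $\nu^{\otimes2}(|u'v|>\delta)\le e^{-cd}$, then there are $\mu\in\mathcal M_L$ and a coupling $u\sim\nu$, $v\sim\mu$ such that*

$$E|u-v|\le8\sqrt\delta,\qquad \mathrm{KL}(\mu\,|\,\sigma)\le d\log(3/\delta).$$

**Proof.** Put $t=c\delta$ and observe $Y=\sqrt{td}\,u+Z$, where $u\sim\nu$ and $Z\sim N(0,I_d)$ are independent. Let $\nu_Y$ be the conditional law of $u$, and let $\bar u=E(u\mid Y)$. The mutual information satisfies

$$E\,\mathrm{KL}(\nu_Y\,|\,\nu)\le E\,\mathrm{KL}\big(N(\sqrt{td}\,u,I)\,\big|\,N(0,I)\big)=td/2.$$

For probability measures $P_1,P_0$ and an event $A$, we have $P_1(A)\le\{\mathrm{KL}(P_1|P_0)+\log2\}/\log(1/P_0(A))$. Apply this to $\nu_Y^{\otimes2}$ and $\nu^{\otimes2}$. For large $d$ it gives

$$E|\bar u|^2=E\iint u'v\;d\nu_Y\,d\nu_Y\le\delta+\frac{td+\log2}{cd}\le3\delta.$$

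On the other hand,

$$u-\bar u=\frac{E(Z\mid Y)-Z}{\sqrt{td}},$$

so $\|x'(u-\bar u)\|_{L^4}\le3/\sqrt{td}$ for every $x\in\mathbb S$.

Put $v_0=(u-\bar u)/|u-\bar u|$ if $|\bar u|\le1/2$, and otherwise draw $v_0$ independently from $\sigma$. Then $|u-v_0|\le4|\bar u|$ and $\|x'v_0\|_{L^4}\le(6/\sqrt t+2)/\sqrt d$.

Finally, draw $v$ uniformly from the cap $\{v\in\mathbb S:|v-v_0|\le\delta\}$, and let $\mu$ be its law. The component of $v$ orthogonal to $v_0$ has uniform direction, so this step adds at most $2/\sqrt d$ to the $L^4$ bound. The cap has $\sigma$-measure at least $(\delta/3)^d$, which gives the entropy bound. Also $E|u-v|\le4\sqrt{3\delta}+\delta\le8\sqrt\delta$. □

For fixed $\tau$, $L$ and $\lambda>0$, define

$$M_n(Q)=\max_{\mu\in\mathcal M_L}\Big\{\int(H_{n,\tau}+Q)\,d\mu-\frac{\mathrm{KL}(\mu\,|\,\sigma)}{\lambda d}\Big\},\qquad \Psi(Q)=E\big[M_n(Q)\mid R_1,\dots,R_n\big]. \tag{17}$$

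The maximum exists by compactness and the lower semicontinuity of relative entropy. Clearly $M_n(Q)\le\sup_{\mathbb S}(H_{n,\tau}+Q)$. The following lemma is where the absence of a quadratic term in $h_\tau$ is used.

**Lemma 11** *Fix $\tau,L,\lambda$ and $\varepsilon,K_1>0$. For all large $n$, all symmetric $Q$ and all values of the $R_i$,*

$$P\big(M_n(Q)\le\Psi(Q)-\varepsilon\mid R_1,\dots,R_n\big)\le e^{-K_1d^2}.$$

**Proof.** Constants may depend on $\tau,L,\lambda$. Condition on all the $R_j$ and on the $Z_j$ with $j\ne i$. Put $\chi=h_\tau(R_i,\cdot)$. Let $M^{(i)}$ and $\mu_0$ be the value and the maximizer in (17) when the $i$th summand of $H_{n,\tau}$ is omitted. As a function of $x=Z_i$, write

$$\sqrt{nd}\,\big(M_n(Q)-M^{(i)}\big)=f(x)+g(x),\qquad f(x)=\int\chi(u'x)\,d\mu_0(u).$$

(i) *The term $g$.* By Pinsker's inequality, relative entropy is 1-strongly convex for the $L^1$ norm of densities. Hence, without the $i$th summand, the objective at $\mu\in\mathcal M_L$ falls short of $M^{(i)}$ by at least $\|\mu-\mu_0\|_1^2/(2\lambda d)$. The $i$th summand reduces this deficit by at most $C\|\mu-\mu_0\|_1/\sqrt{nd}$. Whatever $x$ is, the maximum may therefore be restricted to those $\mu\in\mathcal M_L$ with $\|\mu-\mu_0\|_1\le Cb$.

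Thus $g$ is a supremum, over these $\mu$, of the functions $\int\chi(u'x)\,d(\mu-\mu_0)$ plus constants. By Cauchy–Schwarz and (16), the derivative of such a function in a unit direction $e$ is at most

$$C\int|e'u|\,d|\mu-\mu_0|\le C\,\|\mu-\mu_0\|_1^{1/2}\,(2L^2/d)^{1/2}\le C\sqrt{b/d}.$$

So $g$ is $C\sqrt{b/d}$-Lipschitz, and $Ee^{t(g-Eg)}\le e^{Ct^2b/d}$ for all real $t$.

(ii) *The term $f$.* The Hermite expansion of $\chi'$ starts at degree 3, so $|E\chi'(u'Z)\chi'(v'Z)|\le C|u'v|^3$. By (16),

$$E|\nabla f(Z)|^2=\iint(u'v)\,E\big[\chi'(u'Z)\chi'(v'Z)\big]\,d\mu_0\,d\mu_0\le C\iint(u'v)^4\,d\mu_0\,d\mu_0\le\frac C{d^2}.$$

Also $\|\nabla^2f(x)\|\le C\|\int uu'\,d\mu_0\|\le C/d$ for all $x$. Hence $d\,|\nabla f|$ is a $C$-Lipschitz function with Gaussian mean at most $C$. It follows that $E\exp(cd^2|\nabla f|^2)\le2$ for some $c>0$. The Maurey–Pisier inequality (Pisier, 1986) and Jensen's inequality now give

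$$Ee^{t(f-Ef)}\le E\exp\big(\pi^2t^2|\nabla f|^2/8\big)\le e^{Ct^2/d^2},\qquad |t|\le c'd.$$

(iii) *Summation over $i$.* Combine (i) and (ii) by Cauchy–Schwarz. The resulting bound is uniform in the other observations. By Jensen's inequality it therefore holds for each increment of the Doob martingale of $\sqrt{nd}\,M_n(Q)$. Conditionally on the $R_j$,

$$E\exp\big\{t\sqrt{nd}\,(\Psi(Q)-M_n(Q))\big\}\le\exp\Big\{\frac{Cnt^2}d\Big(b+\frac1d\Big)\Big\},\qquad 0\le t\le c'd/2.$$

Take $t=K_2db$ with $K_2=2K_1/\varepsilon$, which is allowed for large $n$ because $b\to0$. Markov's inequality bounds the required probability by

$$\exp\{-K_2\varepsilon d^2+CK_2^2d^2(b+1/d)\},$$

and this is at most $e^{-K_1d^2}$ for large $n$. □

**Proof of Theorem 5.** Lemma 7 gives $\liminf e_d>0$. Fix $0<\varepsilon<\min(1,c_0/2)$, and choose $\tau$ so that both bounds in Lemma 8 are at most $\varepsilon$. In particular, $\Gamma_\tau$ is not zero. Write $H=H_{n,\tau}$.

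Changing one observation changes $H$ by at most $C/\sqrt{nd}$ in supremum norm. The Gaussian processes below have variances at most $C/d$. By McDiarmid's inequality and Gaussian concentration, every supremum in steps (i) and (ii) is therefore within $o_*(1)$ of its expectation.

(i) *The unperturbed supremum.* Lemma 9, with $\mathcal A$ the diagonal, and Lemma 8 give

$$\big|\sup_{\mathbb S}H_n-e_d\big|\le3\varepsilon\quad\text{w.o.p.} \tag{18}$$

(ii) *A random quadratic perturbation.* Let $s$ range over the finitely many multiples of $\varepsilon$ in $[0,1/4]$. We claim that $L$ and $\lambda$ can be fixed so that, for all these $s$ and all large $n$,

$$EM_n(sW)\ge e_d+c_1s^2-3\varepsilon. \tag{19}$$

Put $J=H+sW$. By Lemmas 7–9, $E\sup J\ge e_d+c_1s^2-\varepsilon-o(1)$. Let $Y^1,Y^2$ be independent copies of $\Gamma_\tau+sW$, independent of $J$. For $\eta>0$, let $u^j$ maximize $J+\eta Y^j$, chosen by the same measurable rule for $j=1,2$. Given $J$, the points $u^1,u^2$ are independent with a common law $\nu$, and

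$$\int J\,d\nu\ge\sup J-2\eta E\|Y^1\|_\infty\ge\sup J-C_\tau\eta.$$

Fix $\delta\in(0,1)$. Lemma 6 applies to $Y=\Gamma_\tau+sW$. By Lemma 9, used conditionally on $W,Y^1,Y^2$, its conclusion remains true with $J$ in place of $Y$. If $|(u^1)'u^2|>\delta$, the constrained supremum in Lemma 6 equals the sum of the two unconstrained suprema. By concentration, this has probability at most $e^{-2cd}$ for some $c>0$ and all large $n$. By Markov's inequality, $\nu$ satisfies the hypothesis of Lemma 10 except on an event of probability $e^{-cd}$.

Outside that event, insert the measure from Lemma 10 into (17). Under its coupling, $P(|u-v|>\delta^{1/4})\le8\delta^{1/4}$. Hence

$$M_n(sW)\ge\sup J-C_\tau\eta-\sup_{|u-v|\le\delta^{1/4}}|J(u)-J(v)|-16\delta^{1/4}\|J\|_\infty-\frac{\log(3/\delta)}\lambda.$$

On the exceptional event, $\mu=\sigma$ gives $M_n(sW)\ge-\|J\|_\infty$. Take expectations and use (15). Choose $\eta$ and $\delta$ small, then $L$ large enough for all the values of $s$, and then $\lambda$ large. This proves (19).

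(iii) *An arbitrary quadratic perturbation.* For fixed $R_1,\dots,R_n$, the function $\Psi$ is convex and orthogonally invariant. It is 1-Lipschitz in operator norm and satisfies $\Psi(Q+tI)=\Psi(Q)+t$. As a convex symmetric function of the eigenvalues, it is monotone under majorization.

The sum of the $j$ largest eigenvalues of $Q^\circ$ is concave in $j$, vanishes at $j=0$ and $j=d$, and has maximum $\|Q^\circ\|_*/2$. It is therefore at least $\min(j,d-j)\|Q^\circ\|_*/(2d)$. For a traceless symmetric $A$, the corresponding sum is at most $\min(j,d-j)\|A\|$. Thus

$$\Psi(Q^\circ)\ge\Psi(A)\qquad\text{if }\operatorname{tr}A=0\text{ and }\|A\|\le\|Q^\circ\|_*/(2d). \tag{20}$$

Put $\ell(Q)=\min\{1,\|Q^\circ\|_*/d\}$, and let $s$ be the largest grid point not exceeding $\ell(Q)/4$. Apply (20) to $A=sW^\circ\,\mathbf 1(\|W^\circ\|\le2)$. We have $E\|A-sW\|\to0$ uniformly in $s$, because $\|W\|$ concentrates at $\sqrt2$ and $E|\operatorname{tr}W|/d\to0$. Hence, uniformly in $Q$,

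$$\Psi(Q)\ge\operatorname{tr}Q/d+E_W\Psi(sW)-o(1).$$

The variable $E_W\Psi(sW)$ is a function of $R_1,\dots,R_n$ with bounded differences $C/\sqrt{nd}$ and mean $EM_n(sW)$. Apply McDiarmid's inequality for each of the finitely many $s$, and then (19). With $c_*=c_1/16$, we obtain w.o.p., simultaneously for all $Q$,

$$\Psi(Q)\ge e_d+\operatorname{tr}Q/d+c_*\ell(Q)^2-C\varepsilon, \tag{21}$$

where $C$ does not depend on $\varepsilon$.

(iv) *Uniformity in $Q$.* The ball $\{\|Q\|\le K\}$ has an $\varepsilon$-net in operator norm with at most $(1+2K/\varepsilon)^{d^2}$ elements. Use Lemma 11 with $K_1=1+\log(1+2K/\varepsilon)$. Since $M_n$ and $\Psi$ are 1-Lipschitz, a union bound gives $M_n(Q)\ge\Psi(Q)-3\varepsilon$ on the whole ball w.o.p. Together with (21) and Lemma 8, this gives, w.o.p.,

$$\sup_{\mathbb S}(H_n+Q)\ge e_d+\operatorname{tr}Q/d+c_*\ell(Q)^2-C\varepsilon\qquad\text{for all }\|Q\|\le K. \tag{22}$$

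All of these arguments apply equally to $-h$, which has the same covariance. Thus (18) and (22) also hold for $-H_n$. The two versions of (18) give $\|H_n\|_\infty=e_d+o_*(1)$. Applying (22) to the pairs $(H_n,-Q)$ and $(-H_n,Q)$ gives (12), since $\varepsilon$ was arbitrary. □

## References

[1] Chatterjee, S. (2006). A generalization of the Lindeberg principle. *Annals of Probability* **34** 2061–2076.

[2] Chatterjee, S. (2014). *Superconcentration and Related Topics.* Springer, Cham.

[3] Chen, M., Gao, C. and Ren, Z. (2018). Robust covariance and scatter matrix estimation under Huber's contamination model. *Annals of Statistics* **46** 1932–1960.

[4] Chen, W.-K. and Sen, A. (2017). Parisi formula, disorder chaos and fluctuation for the ground state energy in the spherical mixed $p$-spin models. *Communications in Mathematical Physics* **350** 129–173.

[5] Ding, J., Eldan, R. and Zhai, A. (2015). On multiple peaks and moderate deviations for the supremum of a Gaussian field. *Annals of Probability* **43** 3468–3493.

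[6] El Alaoui, A. and Montanari, A. (2022). An information-theoretic view of stochastic localization. *IEEE Transactions on Information Theory* **68** 7423–7426.

[7] Eldan, R. (2020). Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. *Probability Theory and Related Fields* **176** 737–755.

[8] Gather, U. and Hilker, T. (1997). A note on Tyler's modification of the MAD for the Stahel–Donoho estimator. *Annals of Statistics* **25** 2024–2026.

[9] Giné, E. and Koltchinskii, V. (2006). Concentration inequalities and asymptotic results for ratio type empirical processes. *Annals of Probability* **34** 1143–1216.

[10] Huang, B. and Sellke, M. (2023). A constructive proof of the spherical Parisi formula. arXiv:2311.15495.

[11] Maronna, R. A., Stahel, W. A. and Yohai, V. J. (1992). Bias-robust estimators of multivariate scatter based on projections. *Journal of Multivariate Analysis* **42** 141–161.

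[12] Minasyan, A. and Zhivotovskiy, N. (2023). Statistically optimal robust mean and covariance estimation for anisotropic Gaussians. arXiv:2301.09024.

[13] Minsker, S. and Yao, S. (2026). Deviation inequalities for U-processes of growing order, with applications to half-space depth. arXiv:2608.12056.

[14] Paindaveine, D. and Van Bever, G. (2018). Halfspace depths for scatter, concentration and shape matrices. *Annals of Statistics* **46** 3276–3307.

[15] Pisier, G. (1986). Probabilistic methods in the geometry of Banach spaces. In *Probability and Analysis*, Lecture Notes in Mathematics **1206**, pp. 167–241, Springer, Berlin.

[16] Rocke, D. M. (1996). Robustness properties of S-estimators of multivariate location and shape in high dimension. *Annals of Statistics* **24** 1327–1345.

[17] Serfling, R. and Mazumder, S. (2009). Exponential probability inequality and convergence results for the median absolute deviation and its modifications. *Statistics and Probability Letters* **79** 1767–1773.

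[18] Subag, E. (2024). Free energy landscapes in spherical spin glasses. *Duke Mathematical Journal* **173** 1291–1357.

[19] Tyler, D. E. (1994). Finite sample breakdown points of projection based multivariate location and scatter statistics. *Annals of Statistics* **22** 1024–1044.

[20] Zhang, J. (2002). Some extensions of Tukey's depth function. *Journal of Multivariate Analysis* **82** 134–165.
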